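\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\TT{\mathbb T}
\def\calP{\mathcal P}
\def\calV{\mathcal V}
\def\eps{\varepsilon}
\def\hat{\widehat}
\def\tilde{\widetilde}
\def\Reg{\mathrm{Reg}_T}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{Minimax Regret and Root-$T$ Policy Inference\\ in Matrix Completion Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must a matrix completion bandit give up reward in order to estimate its parameters accurately? The $\eps$-greedy method of Duan, Li and Xia pairs regret of order $T^{2/3}$ with entrywise error of order $T^{-1/3}$. We give a polynomial-time elimination algorithm for the same model that needs no initial estimate. For $d_1\times d_2$ reward matrices of bounded rank, its regret is $\tilde O(\sqrt{d_1T})$ at every horizon. When $T\le d_1d_2$, it adapts to an unknown margin exponent $\alpha$ and has regret $\tilde O(d_1^{(1+\alpha)/(2+\alpha)}T^{1/(2+\alpha)})$. We show that both rates are minimax optimal. In the latter regime, at a logarithmic cost in regret, the same run estimates an entry at the full-sample rate $\sqrt{d_1/T}$ if the entry is named in advance or meets a local diversity condition. The estimator is asymptotically normal and efficient, without an arm optimality assumption.
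\end{abstract}

\section{Introduction}

Many online decisions concern a pair of objects, such as a street block and an hour, or a product and a week, for which no covariates are recorded. \citet{DLX}, cited below as DLX, model such problems as a \emph{matrix completion bandit} (MCB). A request is a random position in a $d_1\times d_2$ grid with $d_1\ge d_2$. Each of two arms has an unknown low-rank matrix of mean rewards, and only the chosen arm reveals its noisy entry.

The main theorem of DLX analyzes $\eps$-greedy sampling with inverse propensity weighting (IPW). With about $N=T^{1-\gamma}$ exploratory rounds, the sup-norm error is $\tilde O(\sqrt{d_1/N})$. From this they deduce regret $\tilde O(N+T\sqrt{d_1/N})$, which is $\tilde O(d_1^{1/3}T^{2/3})$ at best, and a central limit theorem whose variance is generically of order $1/N$. In all three results the effective sample size is $N$. The remaining rounds, which are almost all of the data, do not improve the rates.

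Those rounds are hard to use because their design is irregular. An arm is played on a data-dependent set of entries that may miss entire rows, and the usual matrix completion guarantees fail on such sets. This paper shows how to use them.

\subsection{Main contributions}

In this summary the rank, the noise level and the size of the entries are of constant order.

\emph{Entrywise convergence at the full-sample rate.} Theorem~\ref{thm:conv} recovers the sup-norm bound of DLX without a warm start and with fewer logarithms. It then replaces the effective sample size $N$ by $\rho T$, where $\rho\gtrsim N/T$ depends only on the row and column of the entry. The coefficient $\rho$ is of constant order for locally diverse entries and for entries named in advance.

\emph{Minimax and margin-adaptive regret.} Theorem~\ref{thm:regret} replaces the term $T\sqrt{d_1/N}$ by
$\inf_{h>0}\{d_1/h+ThF(h)\}$, where $F$ is the distribution function of the reward gap. This gives $\tilde O(\sqrt{d_1T})$ in the worst case. For $T\le d_1d_2$ it gives $\tilde O(d_1^{2/3}T^{1/3})$ under the usual margin condition, and $\tilde O(d_1/h)$ when all gaps exceed $h$. Theorem~\ref{thm:lower} gives matching lower bounds for every margin exponent, and for the worst-case trade-off between regret and estimation error.

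\emph{Efficient policy inference.} Theorem~\ref{thm:clt} proves asymptotic normality with the Cram\'er--Rao variance. For $T\le d_1d_2$, the confidence interval for a prespecified entry is asymptotically as short as in a fully randomized experiment, while the regret stays minimax up to logarithms.

\subsection{Related works}

\emph{Contextual bandits.} Without a limit on computation, regret $\tilde O(\sqrt{d_1T})$ follows by applying \citet{FR} to a cover of the low-rank matrices. This requires a regression oracle for arbitrary designs, for which we know no efficient implementation. Gap-dependent bounds do not hold for general function classes \citep{FR,FRSX}. To our knowledge, the bound of DLX is the best published guarantee for a polynomial-time MCB algorithm, and our margin rates are new for this model even if computation is ignored. Their exponent is familiar from classification \citep{Tsy}.

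\emph{Low-rank bandits.} Estimating subspaces and then treating the problem as nearly linear is an idea of \citet{Jun}. \citet{Jedra} develop it with row-wise subspace bounds, for a single context-by-arm matrix. In a general linear model, pointwise confidence intervals can amplify an approximation error by the square root of the dimension \citep{LSW}. Our key lemma shows that the row and column structure of the MCB avoids this loss. We use bias-aware linear estimation \citep{Don}, weights shaped like those of synthetic difference-in-differences \citep{Ark}, and a reweighting lemma of \citet{Cohen}.

\emph{Regret and inference.} General trade-offs are proved by \citet{SW} and \citet{MCW}. In linear models, covariate diversity makes exploration unnecessary \citep{BBK} and permits low regret together with root-$T$ inference \citep{DMJX}. Our coefficient $\rho$ is a local, latent version of that condition. Our regret bounds do not need it.

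\emph{Matrix completion and inference.} \citet{CFMY} and \citet{XY} treat uniform designs, and \citet{XYC} give entry-specific bounds for non-uniform ones. \citet{LSS} derive efficiency bounds for heterogeneous offline designs and identify entrywise amplification as the obstacle to attaining them. Our estimators use the generalized Nystr\"om formula \citep{Nak}, whose block version appears in \citet{CCZ}. Clipping and resampling follow \citet{JNS}.

\section{Matrix Completion Bandits}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\fro{\cdot}$ for the Frobenius norm. The norms $\|\cdot\|_{\max}$ and $\|\cdot\|_{1}$ are entrywise, and $\|\cdot\|_{2,\max}$ is the largest Euclidean norm of a row. For $x=(i,j)$, let $A(x)=A_{ij}$ and $E_x=e_ie_j^\top$.

The requests $x_1,\dots,x_T$ are independent and uniform on $[d_1]\times[d_2]$. After seeing $x_t$, the learner picks $a_t\in\{0,1\}$ and receives $y_t=M_{a_t}(x_t)+\xi_t$. Given the past, $x_t$ and $a_t=a$, the law of $\xi_t$ depends only on $a$. It has mean zero, variance $\sigma_a^2$, and $\EE\exp(\xi_t^2/\sigma^2)\le2$.

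Each matrix has rank $r$ and singular value decomposition $M_a=L_a\Lambda_aR_a^\top$, with
\begin{equation}\label{eq:class}
\lambda I\preceq\Lambda_a\preceq\kappa\lambda I,\qquad \|L_a\|_{2,\max}\le\mu\sqrt{r/d_1},\qquad \|R_a\|_{2,\max}\le\mu\sqrt{r/d_2}.
\end{equation}
As in DLX, $\mu$ and $\kappa$ are constants. Unless stated otherwise, $C,C_0,C_1,C_2$ are large constants and $c,c_0$ are small ones, all depending only on $\mu$ and $\kappa$. The learner knows $T,r,\mu,\kappa,\lambda$ and $\sigma$. The scale of the entries is $\ell=\lambda/\sqrt{d_1d_2}$. We have $\|M_a\|_{\max}\le b:=\mu^2\kappa r\ell$, and we put $\bar m=\|M_0\|_{\max}+\|M_1\|_{\max}$.

Let $\Delta=M_1-M_0$. The gap distribution and the regret are
\[
F(h)=\PP(|\Delta(x_1)|\le h),\qquad \Reg=\EE\sum_{t=1}^T\Big[\max_aM_a(x_t)-M_{a_t}(x_t)\Big].
\]
Our logarithmic factor is $\iota=\log(3d_1T)+\log(1+\ell/\sigma)$, and $\tilde O$ hides powers of $\iota$. We also use
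\[
n_*=\big\lceil C_0rd_1\iota\,(r^2+\sigma^2/\ell^2)\big\rceil,\qquad N_T=(\sigma/\ell)\sqrt{rd_1T\iota},\qquad D=r^3d_1\iota^2 .
\]

\section{Policy Learning and Minimax Regret}

\subsection{Elimination algorithm with bias-aware intervals}

A \emph{batch} consists of $\tau$ rounds in which arm $a$ is played at request $x$ with probability $\pi_a(x)$. Both $\tau$ and $\pi_a$ are fixed when the batch starts. The expected number of pulls of arm $a$ at $x$ is $n_a(x)=\tau\pi_a(x)/(d_1d_2)$. Given a matrix $B$ computed before the batch, the matrix
\begin{equation}\label{eq:Y}
Y=B+\sum_{t\in\text{batch}}\mathbf 1(a_t=a)\,\frac{y_t-B(x_t)}{n_a(x_t)}\,E_{x_t}
\end{equation}
is unbiased for $M_a$. For $U\in\RR^{d_1\times r}$ and $V\in\RR^{d_2\times r}$, let
\[
\mathcal N(Y;U,V)=YV(U^\top YV)^{-1}U^\top Y .
\]
This depends on $U$ and $V$ only through their column spaces.

\emph{Pilots.} At the start, play each arm $a$ for $n_*$ rounds and form \eqref{eq:Y} with $B=0$. Take its matrices of top $r$ left and right singular vectors, and project their rows onto the balls of radius $\mu\sqrt{r/d_1}$ and $\mu\sqrt{r/d_2}$. Call the results $U_a^\circ$ and $V_a^\circ$, and set $\hat M_a=0$.

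A \emph{pilot of size $m$} does the following for each arm. It plays the arm for $m$ rounds, forms \eqref{eq:Y} with $B=\hat M_a$, and resets $\hat M_a=\mathcal N(Y;U_a^\circ,V_a^\circ)$. It also returns orthonormal bases $\hat L_a,\hat R_a$ of the column spaces of $YV_a^\circ$ and $Y^\top U_a^\circ$, and the linear space
\[
\TT_a=\{A\hat R_a^\top+\hat L_aA'^\top:\ A\in\RR^{d_1\times r},\ A'\in\RR^{d_2\times r}\}.
\]
After a warm-up, $M_a$ lies within sup-norm distance $\zeta(m)=C_1\sigma^2rd_1\iota/(\ell m)$ of $\TT_a$. This distance decays like $1/m$, whereas the error of $\hat M_a$ decays like $1/\sqrt m$.

\emph{Intervals.} Suppose that a batch follows a pilot of size $m$. For a request $x$, solve the second-order cone program
\begin{equation}\label{eq:width}
w_a(x)=\min_{W:\ W-E_x\perp\TT_a}\ \Big\{C_2\sigma\Big(\iota\sum_{x'}\frac{W(x')^2}{n_a(x')}\Big)^{1/2}+\zeta(m)\,\|W-E_x\|_1\Big\}.
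\end{equation}
With the minimizer $W$, let $\tilde M_a(x)$ be $\hat M_a(x)$ plus the median of means of
\begin{equation}\label{eq:chi}
\chi_t=\tau\,\mathbf 1(a_t=a)\,W(x_t)\,\frac{y_t-\hat M_a(x_t)}{n_a(x_t)},
\end{equation}
computed from $\lceil120\iota\rceil$ equal blocks of the batch. A minimizer within a factor of two would serve equally well, so Algorithm~\ref{alg} runs in polynomial time. The algorithm stops at round $T$, and any singular matrix that it meets is handled arbitrarily.

\begin{algorithm}[ht]
\caption{Two-phase elimination for the MCB}\label{alg}
\textbf{Input}: an integer exploration budget $1\le N\le T$ and a possibly empty set $\calP$ of protected requests. Put $\eps=N/T$ and $\tau_k=2^{k-1}n_*$. Let $K$ be the largest $k\ge1$ with $\tau_k\le T/(8\iota)$, or $0$ if there is none.

\textbf{Warm-up}: compute $U_a^\circ,V_a^\circ$ and run $J=\lceil\log_2(2+b/\sigma)\rceil$ pilots of size $n_*$. Set $S_1=[d_1]\times[d_2]$.

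\textbf{Phase one}: for $k=1,\dots,K$, with $p_k=|S_k|/(d_1d_2)$:
\begin{enumerate}
\item Run a pilot of size $m_k=n_*+\lceil(N+N_T\sqrt{p_k})\sqrt{\tau_k/T}\,\rceil$.
\item Run a batch of $\tau_k$ rounds. On $S_k$ toss a fair coin. Elsewhere play the retained arm with probability $1-\eps/2$.
\item For each $x\in S_k$ with $|\tilde M_1(x)-\tilde M_0(x)|>w_0(x)+w_1(x)$, retain the arm with the larger estimate. The other requests of $S_k$ form $S_{k+1}$.
\end{enumerate}
\textbf{Phase two}: run a pilot of size $n_*+N$. Play the remaining $T_2$ rounds as one batch, as in step 2, with $S_{K+1}\cup\calP$ in place of $S_k$.

\textbf{Output}: the last pilot $\hat M_a$ and the local estimator $\check M_a$ in \eqref{eq:local}.
\end{algorithm}

\emph{The local estimator.} Let $\pi_a$ be the propensities of the last batch, and let $Y_a$ be \eqref{eq:Y} for that batch with $B=\hat M_a$. Put $\Pi_i=\mathrm{diag}(\pi_a(i,\cdot))$ and $\Pi^j=\mathrm{diag}(\pi_a(\cdot,j))$, and define
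\begin{equation}\label{eq:local}
\check M_a(i,j)=e_i^\top\,\mathcal N\big(Y_a;\ \Pi^j\hat L_a,\ \Pi_i\hat R_a\big)\,e_j .
\end{equation}
The factors $\Pi_i$ and $\Pi^j$ cancel the inverse propensities in row $i$ and column $j$. Inverse weights remain only in an $r\times r$ matrix, which averages over the whole grid.

Let $\underline\pi_a(x)=1/2$ if arm $a$ is optimal at $x$ or $x\in\calP$, and $\underline\pi_a(x)=\eps/2$ otherwise. For $x=(i,j)$, let $\rho_a(x)$ be the smallest eigenvalue among the two matrices
\[
R_a^\top\mathrm{diag}(\underline\pi_a(i,\cdot))R_a\qquad\text{and}\qquad L_a^\top\mathrm{diag}(\underline\pi_a(\cdot,j))L_a .
\]
This number is deterministic and lies in $[\eps/2,1/2]$. Finally, put
\[
\eta_a(x)^2=\frac{(n_*+rT/d_2)\,\iota}{\rho_a(x)\,N}.
\]

\begin{Theorem}\label{thm:conv}
Suppose that $n_*\iota\le N\le c_0T$. With probability at least $1-C(d_1T)^{-10}$, for both arms,
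\[
\|\hat M_a-M_a\|_{\max}^2\le C\sigma^2\frac{rd_1\iota}{N},
\]
and, for every $x$ with $\eta_a(x)\le c_0$,
\[
|\check M_a(x)-M_a(x)|^2\le C\sigma^2\frac{rd_1\iota}{\rho_a(x)\,T}.
\]
\end{Theorem}

To compare with Theorem 1 of DLX, take $N\asymp T^{1-\gamma}$ and $\iota\asymp\log d_1$. The condition $N\ge n_*\iota$ is then their signal-to-noise condition together with $N\gtrsim r^3d_1\log^2d_1$. The latter is their horizon condition up to a factor $(r^3\log^2d_1)^\gamma$. Our first bound is theirs with $\log^4d_1$ reduced to $\log d_1$, and with no initial estimate assumed.

The second bound gains a further factor $T^{\gamma}$ whenever $\rho_a(x)\asymp1$. If $\calP$ contains the row and column of $x$, then $\rho_a(x)=1/2$. Even with $\calP=\emptyset$, it suffices that the entries of that row and column where arm $a$ is optimal span the latent spaces well. Arm $a$ need not be optimal at $x$ itself. For example, suppose that the rows of $(M_0,M_1)$ come in pairs of opposite sign, and so do the rows of $(M_0^\top,M_1^\top)$. Each arm is then optimal for one member of every pair, so $\rho_a\ge1/4$ everywhere.

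\subsection{Regret performance}

The next theorem needs no condition on the horizon or on the signal-to-noise ratio.

\begin{Theorem}\label{thm:regret}
If $N\ge\min\{rT/d_2,N_T\}$, then
\[
\Reg\le C\bar m\Big(N+D+\frac{T|\calP|}{d_1d_2}\Big)+C\inf_{h>0}\Big\{\frac{\sigma^2D}{h}+ThF(h)\Big\}.
\]
\end{Theorem}

An instance has \emph{margin exponent} $\alpha\ge0$ if $F(h)\le(h/\ell)^\alpha$ for all $h>0$. Every instance has margin exponent $0$.

\begin{Corollary}\label{cor:regret}
Take $\calP=\emptyset$ and $N=\lceil\min\{rT/d_2,N_T\}\rceil$. Then $\Reg\le C(\bar mD+\sigma\sqrt{DT})$ for every $T$. If $T\le d_1d_2$ and the instance has margin exponent $\alpha$, then
\[
\Reg\le C\bar mD+C\ell T\Big(\frac{\sigma^2D}{\ell^2T}\Big)^{\frac{1+\alpha}{2+\alpha}}.
\]
If $T\le d_1d_2$ and all gaps exceed $h$, then $\Reg\le CD(\bar m+\sigma^2/h)$.
\end{Corollary}

Indeed, $\bar mN_T\le C\sigma\sqrt{DT}$, and $N\le rd_1$ when $T\le d_1d_2$. For the first two claims, choose $h=\ell(\sigma^2D/(\ell^2T))^{1/(2+\alpha)}$, with $\alpha=0$ for the first. For the last, $F(h)=0$. The algorithm knows neither $\alpha$ nor the gaps.

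\subsection{Minimax lower bounds}

\begin{Theorem}\label{thm:lower}
Let $\mu\ge5$ and $\kappa\ge24$, and let the noise be $N(0,\sigma^2/4)$. Here $c>0$ depends only on $r$ and $\alpha$.
\begin{enumerate}
\item[(i)] Suppose that $T\ge d_1\max\{1,\sigma^2/\ell^2\}$, and that $\alpha=0$ or $T\le d_1d_2$. For every policy, some instance satisfying \eqref{eq:class} with margin exponent $\alpha$ has
\[
\Reg\ge c\,\ell d_1+c\,\ell T\Big(\frac{\sigma^2d_1}{\ell^2T}\Big)^{\frac{1+\alpha}{2+\alpha}}.
\]
\item[(ii)] Suppose that $N\ge d_1\sigma^2/\ell^2$ and that a policy has $\Reg\le\ell N$ on all instances satisfying \eqref{eq:class}. Then every estimator $\hat M$ has $\EE\fro{\hat M-M_1}^2/(d_1d_2)\ge c\sigma^2d_1/N$ on one of them.
\end{enumerate}
\end{Theorem}

For fixed rank, part (i) matches Corollary~\ref{cor:regret} up to logarithms. Moreover, for $\calP=\emptyset$ and $\max\{n_*\iota,N_T\}\le N\le c_0T$, Algorithm~\ref{alg} has regret $\tilde O(\ell N)$ and squared sup-norm error $\tilde O(\sigma^2d_1/N)$. By part (ii) this curve cannot be lowered, and by part (i) it cannot be extended to smaller worst-case regret. When $\sigma\asymp\ell$, the bounds of DLX reach the curve only for $N\gtrsim d_1^{1/3}T^{2/3}$.

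\section{Policy Inference by Local Reweighting}

We turn to linear forms $\inp{M_1-M_0}{Q}$ for a deterministic matrix $Q\neq0$. Limits are taken along sequences of instances with $d_1,d_2,T\to\infty$.

\subsection{Asymptotic normality}

Let $\nu=T_2/(d_1d_2)$. For arm $a$, put $\Sigma_i=R_a^\top\Pi_iR_a$ and $\Gamma_j=L_a^\top\Pi^jL_a$, and define
\begin{equation}\label{eq:V}
\calV_a(Q)=\frac1\nu\sum_i\|\Sigma_i^{-1/2}R_a^\top Q^\top e_i\|^2+\frac1\nu\sum_j\|\Gamma_j^{-1/2}L_a^\top Qe_j\|^2 .
\end{equation}
Up to the factor $\sigma_a^2$, the first sum is the variance of row-wise least squares when the column factors are known. The second is its analogue for columns. Set
\[
s_a(x)^2=\calV_a(E_x)+\frac{rd_1}{T},\qquad
\delta_a(Q)=\max_{x:Q(x)\ne0}\eta_a(x)\cdot\frac{\sum_x|Q(x)|s_a(x)}{\sqrt{\calV_a(Q)}}.
\]
Under Gaussian noise, the Cram\'er--Rao bound for $\inp{M_a}{Q}$ from the last batch is $\sigma_a^2\calV_a^{\rm eff}(Q)$, where
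\[
\calV_a^{\rm eff}(Q)=\sup_{A}\frac{\inp AQ^2}{\sum_xn_a(x)A(x)^2}.
\]
The supremum is over nonzero tangent directions $A=A_1R_a^\top+L_aA_2^\top$.

\begin{Theorem}\label{thm:clt}
Suppose that $n_*\iota\le N\le c_0T$, and that for both arms $\sigma/\sigma_a$ is bounded and $\delta_a(Q)\to0$ in probability. Then
\[
\bigg(\frac{\inp{\check M_a-M_a}{Q}}{\sigma_a\sqrt{\calV_a(Q)}}\bigg)_{a=0,1}\longrightarrow N(0,I_2),
\]
and $\calV_a(Q)\le(1+o_p(1))\calV_a^{\rm eff}(Q)$.
\end{Theorem}

Nothing is assumed about requests near the decision boundary. The condition on $\delta_a(Q)$ plays the role of the $\ell_1$ condition on $Q$ in DLX. Call an entry $x=(i,j)$ \emph{regular} if $\|L_a^\top e_i\|^2+\|R_a^\top e_j\|^2\gtrsim r/d_2$ for both arms. Since $\Sigma_i,\Gamma_j\preceq I$, such an entry has $\calV_a(E_x)\gtrsim rd_1/T$. The condition then reduces to $\eta_a(x)\to0$. If $T\le d_1d_2$ and $N\gg\sqrt{n_*T\iota}$, this holds for every entry.

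The linear term of the IPW estimator uses as its weight matrix $W$ the projection of $Q$ onto the tangent space. Cauchy--Schwarz gives $\sum_xW(x)^2/n_a(x)\ge\calV_a^{\rm eff}(Q)$. Hence, on the same design, our asymptotic variance is never larger than that of IPW.

\subsection{Policy inference}

Let $\hat\calV_a(Q)$ be \eqref{eq:V} with $\hat L_a,\hat R_a$ in place of $L_a,R_a$, also inside $\Sigma_i$ and $\Gamma_j$. Let $\hat\sigma_a^2$ be the average of $(y_t-\hat M_a(x_t))^2$ over the rounds of the last batch with $a_t=a$.

\begin{Corollary}\label{cor:stud}
Under the conditions of Theorem~\ref{thm:clt},
\begin{equation}\label{eq:stud}
\frac{\inp{\check M_1-\check M_0}{Q}-\inp{M_1-M_0}{Q}}{\big(\hat\sigma_0^2\hat\calV_0(Q)+\hat\sigma_1^2\hat\calV_1(Q)\big)^{1/2}}\longrightarrow N(0,1).
\end{equation}
\end{Corollary}

\begin{Corollary}\label{cor:free}
Suppose that $n_*\iota^2=o(T)$, that $T\le d_1d_2$, and that $\sigma/\sigma_a$ is bounded for both arms. Fix a regular entry $x=(i,j)$. Run Algorithm~\ref{alg} with $N=\lceil n_*\iota^2\rceil$ and with $\calP$ the union of row $i$ and column $j$. Then all the bounds of Corollary~\ref{cor:regret} hold up to a factor $C\iota$. Moreover, \eqref{eq:stud} holds for $Q=E_x$, with
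\[
\calV_a(E_x)=(1+o(1))\,\frac{d_1d_2}{T/2}\,\big(\|L_a^\top e_i\|^2+\|R_a^\top e_j\|^2\big).
\]
\end{Corollary}

This is the variance factor of offline matrix completion from $T/2$ uniform samples \citep{CFMY,XY}. The interval is therefore asymptotically as short as in a balanced randomized experiment, whose regret is linear in $T$. There is no conflict with Theorem~\ref{thm:lower}(ii), which concerns the average over all entries.

Some limitations remain. The algorithm is batched and costs more computation than online gradient descent. Its bounds use a common noise level for the two arms, and we do not claim that their dependence on $r$ is optimal. For $\alpha>0$, we have established the minimax rate only when $T\le d_1d_2$.

\appendix

\section{Proofs of Main Results}

We drop the arm index when it is fixed, and write $u_i=L^\top e_i$ and $v_j=R^\top e_j$. Each batch is analyzed conditionally on the past, so that its rounds are i.i.d.

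We use the following form of the matrix Bernstein inequality. Let $Y$ be as in \eqref{eq:Y}, with $\|B-M\|_{\max}\le\beta$, and let $Z=Y-M$. Let $A(x)$ be fixed matrices with at most $d_1$ rows and columns. With probability at least $1-e^{-15\iota}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_xZ(x)A(x)\Big\|\le C(\sigma+\beta)\Big(\sqrt{\mathsf v\iota}+\iota\max_x\frac{\|A(x)\|}{n(x)}\Big),
\end{equation}
where
\[
\mathsf v=\max\Big\{\Big\|\sum_x\frac{A(x)A(x)^\top}{n(x)}\Big\|,\Big\|\sum_x\frac{A(x)^\top A(x)}{n(x)}\Big\|\Big\}\le\sum_x\frac{\|A(x)\|^2}{n(x)}.
\]
To obtain it, split $y_t-B(x_t)$ into the bounded part $(M-B)(x_t)$ and the noise $\xi_t$. Then apply Theorems 6.1 and 6.2 of \citet{Tropp}, respectively, to the self-adjoint dilations of the centered summands.

We invoke at most $C\iota d_1^2$ concentration bounds, each failing with conditional probability at most $e^{-15\iota}$. The event $\mathcal E$ that all of them hold has probability at least $1-C(d_1T)^{-10}$.

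\subsection{Proof of Theorem~\ref{thm:conv}}

\emph{Step 1: the pilots.} The first claim is part (a) of the following lemma.

\begin{Lemma}\label{lem:pilot}
On $\mathcal E$, every pilot of size $m$ run after the warm-up satisfies the following.
\begin{enumerate}
\item[(a)] $\hat M\in\TT$ and $\|\hat M-M\|_{\max}\le\min\{\sigma,C\sigma\sqrt{rd_1\iota/m}\}$.
\item[(b)] The column spaces of $\hat L,\hat R$ have bases $\check L,\check R$ such that $\|\check L-L\|_{2,\max}$ and $\|\check R-R\|_{2,\max}$ are at most $\frac14\sqrt{n_*/(md_1)}$. Also $\|\hat L\|_{2,\max}\le C\sqrt{r/d_1}$ and $\|\hat R\|_{2,\max}\le C\sqrt{r/d_2}$.
\item[(c)] Some $M'\in\TT$ has $\|M-M'\|_{\max}\le\zeta(m)$.
\end{enumerate}
\end{Lemma}

\emph{Step 2: validity of the intervals.} The variables \eqref{eq:chi} have mean $\inp W{M-\hat M}$. By Lemma~\ref{lem:pilot}(a), their second moment is at most $2\sigma^2\tau\sum_{x'}W(x')^2/n(x')$. By Chebyshev's inequality, each block mean is within two of its standard deviations of the mean with probability at least $3/4$. By Hoeffding's inequality, the same holds for the median with probability at least $1-e^{-15\iota}$. This deviation is at most the first term of \eqref{eq:width}.

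Since $W-E_x\perp\TT$ and $M'-\hat M\in\TT$, the bias is
\[
\inp{W-E_x}{M-\hat M}=\inp{W-E_x}{M-M'},
\]
which is bounded by the second term of \eqref{eq:width}. Thus, on $\mathcal E$ and for any budget $N$,
\begin{equation}\label{eq:valid}
|\tilde M_a(x)-M_a(x)|\le w_a(x)\qquad\text{for all }k,\ a\text{ and }x\in S_k.
\end{equation}
Every retained arm is therefore strictly optimal. In particular, $\pi_a\ge\underline\pi_a$ in the last batch.

\emph{Step 3: the last batch.} At most $C(n_*\iota+N+N_T)+T/(4\iota)$ rounds precede it, and $N_T^2\le n_*T$. Hence $T_2\ge T/2$ for small $c_0$, and $T_2/T\to1$ if $N/T\to0$. Define
\[
V_i=\Pi_i\check R(R^\top\Pi_i\check R)^{-1},\qquad U_j=\Pi^j\check L(L^\top\Pi^j\check L)^{-1}.
\]
For a matrix $A$ with $r$ rows, let $|A|_i=\fro{\Sigma_i^{-1/2}A}$ and $|A|^j=\fro{\Gamma_j^{-1/2}A}$. Let $Z=Y_a-M_a$.

\begin{Lemma}\label{lem:local}
Suppose that $n_*\iota\le N\le c_0T$. Let $x=(i,j)$ have $\eta=\eta(x)\le c_0$, and put $\rho=\rho(x)$. If the concentration bounds preceding the last batch hold, then for every $A$,
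\begin{equation}\label{eq:instr}
\fro{\Pi_i^{-1/2}V_iA}=(1+O(\eta))|A|_i,\qquad \|\Pi_i^{-1}V_iA\|_{2,\max}\le C\sqrt{\frac{r}{\rho d_2}}\,|A|_i .
\end{equation}
The same holds for $U_j$, with $\Pi^j$, $|A|^j$ and $d_1$. Put $g_x=V_iv_j$ and $f_x=U_ju_i$. On $\mathcal E$,
\[
\check M(x)-M(x)=e_i^\top Zg_x+f_x^\top Ze_j+O(\eta\sigma s(x)),
\]
and both linear terms are $O(\sigma\sqrt\iota\,s(x))$.
\end{Lemma}

Since $\Sigma_i,\Gamma_j\succeq\rho I$, we have $s(x)^2\le Crd_1/(\rho T)$. The second claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

The key fact is that few intervals are wide, whatever the shape of $S_k$. Put $G=\sigma^2D/\iota$.

\begin{Lemma}\label{lem:width}
Suppose that $N\ge\min\{rT/d_2,N_T\}$ and that the pilot of stage $k$ satisfies Lemma~\ref{lem:pilot}. Then, for both arms and all $u>0$,
\[
\frac{|\{x\in S_k:w_a(x)>u\}|}{d_1d_2}\le\frac{CG}{\tau_ku^2}.
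\]
\end{Lemma}

Fix $h>0$. If $h>\bar m$, then $ThF(h)\ge T\bar m\ge\Reg$, so assume $h\le\bar m$. As $\bar m\le Cr\ell$,
\begin{equation}\label{eq:burn}
\bar mn_*\iota\le C(\bar mD+\sigma^2D/\bar m)\le C(\bar mD+\sigma^2D/h).
\end{equation}
This settles the case $K=0$, where $T<8\iota n_*$.

Now let $K\ge1$. Completing phase one past round $T$, if necessary, can only increase the regret. The failure of $\mathcal E$ costs at most $\bar mT\,\PP(\mathcal E^c)\le C\bar m$. It therefore suffices to bound the conditional expected regret of each batch when all earlier concentration bounds hold.

By \eqref{eq:valid}, each $x\in S_{k+1}$ has $|\Delta(x)|\le2w_0(x)+2w_1(x)$. For a uniform request $x$, Lemma~\ref{lem:width} then gives $\PP(x\in S_{k+1},|\Delta(x)|>u)\le CG/(\tau_ku^2)$. Taking $u=h$, and also integrating over $u\ge h$, we obtain
\begin{equation}\label{eq:surv}
p_{k+1}\le F(h)+\frac{CG}{\tau_kh^2},\qquad \EE_x\big[|\Delta(x)|\mathbf 1(x\in S_{k+1})\big]\le hF(h)+\frac{CG}{\tau_kh}.
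\end{equation}

\emph{Batches.} The first costs at most $\bar mn_*$. By \eqref{eq:surv}, batch $k\ge2$ costs at most $\tau_k(\eps\bar m+hF(h))+CG/h$. Since $\tau_K>T/(16\iota)$, the last batch costs at most
\[
T\big(\eps\bar m+hF(h)\big)+\bar mT|\calP|/(d_1d_2)+C\iota G/h.
\]

\emph{Pilots.} A pilot of size $m$ costs at most $2\bar mm$. We have $J,K\le C\iota$ and $\sum_k\sqrt{\tau_k/T}\le C$. So, apart from the terms involving $N_T$, the warm-up and all pilots cost at most $C\bar m(n_*\iota+N)$. The $N_T$ term is at most $C\bar mn_*$ for $k=1$. For $k\ge2$, \eqref{eq:surv} gives
\[
\bar mN_T\sqrt{p_k\tau_k/T}\le C\sqrt{G\tau_kp_k}\le C(G/h+h\tau_kp_k)\le C\big(G/h+\tau_khF(h)\big).
\]
Sum over $k$, using $\sum_k\tau_k\le T$, $\eps T=N$, $KG\le C\sigma^2D$ and \eqref{eq:burn}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: the instances.} Let $M_0(i,j)=4\ell(1+r\mathbf 1\{i\equiv j \bmod r\})$, whose entries lie in $[4\ell,8r\ell]$. We can write $M_0=4r\ell A_1(I+\mathbf 1\mathbf 1^\top/r)A_2^\top$, where $A_1,A_2$ are the membership matrices of the residue classes. A residue class in $[d]$ has between $d/(2r)$ and $2d/r$ elements. So $M_0$ has rank $r$ and singular values in $[2\lambda,16\lambda]$.

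Call $k$ columns special, and let $H$ be diagonal with $+1$ for these columns and $-1$ for the others. For $\theta\in\{\pm1\}^{d_1}$ and $0<\delta\le1/2$, let
\[
M_1^\theta=\mathrm{diag}(1+\delta\theta_i)\,M_0H,\qquad h=\delta\ell.
\]
Its singular values lie in $[\lambda,24\lambda]$ and its incoherence is at most $3\sqrt2$, so \eqref{eq:class} holds. In special columns, $\Delta$ has the sign of $\theta_i$ and magnitude at least $4h$. In the other columns, $\Delta\le-6\ell$. The instance thus has margin exponent $\alpha$ whenever $k\le d_2\delta^\alpha$.

Fix $i$ and the other coordinates of $\theta$. Let $\PP_\pm$ be the laws of the data for $\theta_i=\pm1$, and let $\mathsf N_i$ count the pulls of arm 1 in row $i$. The two means differ by at most $16rh$, so the chain rule gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_-,\PP_+)\le512\,r^2h^2\,\EE_-\mathsf N_i/\sigma^2 .
\end{equation}

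\emph{Step 2: part (i).} Let $m=Tk/(d_1d_2)$ and $m'=\min\{m,\sigma^2/(1024r^2h^2)\}$. If $\EE_-\mathsf N_i\ge m'$, the regret in row $i$ under $\PP_-$ is at least $4hm'$. Otherwise, \eqref{eq:KL} and Pinsker's inequality give $\mathrm{TV}(\PP_-,\PP_+)\le1/2$. At any round and any special request of row $i$, the two probabilities of a wrong action then sum to at least $1/2$. So the two regrets in row $i$ sum to at least $2hm$. In either case, averaging over $\theta$ and summing over $i$ gives an instance with $\Reg\ge d_1hm'$.

Choose $\delta=\frac12(\sigma^2d_1/(\ell^2T))^{1/(2+\alpha)}$ and $k=\lfloor d_2\delta^\alpha\rfloor$. If $k\ge1$, then $d_1hm'\ge c\ell T\delta^{1+\alpha}$. If $k=0$, then $\alpha>0$ and $\ell T\delta^{1+\alpha}\le\ell T/d_2\le\ell d_1$.

It remains to prove the bound $c\ell d_1$. Take $\delta=1/2$ and $k=d_2$. All gaps are at least $2\ell$, so every margin condition holds. For uniform $\theta$, the action at the first visit to a row is wrong with probability $1/2$. Since $T\ge d_1$, at least $(1-1/e)d_1$ rows are visited in expectation.

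\emph{Step 3: part (ii).} Take $k=0$ and $h^2=\sigma^2d_1/(1024r^2N)$. Each pull of arm 1 costs at least $6\ell$, so $\sum_i\EE_\theta\mathsf N_i\le N/6$ for every $\theta$. The average of $\EE_-\mathsf N_i$ over $i$ and the other coordinates is therefore at most $N/d_1$. By \eqref{eq:KL} and the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\PP_-,\PP_+)$ is at most $1/2$.

Flipping $\theta_i$ moves every entry of row $i$ by at least $8h$. For each such entry, the two mean squared errors sum to at least $16h^2(1-\mathrm{TV}(\PP_-,\PP_+))$. The average mean squared error is thus at least $4h^2$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Condition on a history before the last batch in which all concentration bounds hold. Let $\eta$ be the maximum of $\eta(x)$ over the support of $Q$, and write $\delta=\delta_a(Q)$ and $\calV=\calV_a(Q)$. Since $\sqrt{\calV_a(\cdot)}$ is a seminorm, $\eta\le\delta$. Define
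\[
W^{\rm r}=\sum_{x=(i,j)}Q(x)e_ig_x^\top,\qquad W^{\rm c}=\sum_{x=(i,j)}Q(x)f_xe_j^\top,\qquad W=W^{\rm r}+W^{\rm c}.
\]
By Lemma~\ref{lem:local}, $\inp{\check M-M}Q=\inp WZ+O(\delta\sigma\sqrt\calV)$ on $\mathcal E$.

\emph{Step 1: the variance.} Row $i$ of $W^{\rm r}$ is $V_iR^\top Q^\top e_i$, and $n=\nu\pi$. So \eqref{eq:instr} and its column version give
\[
\sum_x\frac{W^{\rm r}(x)^2+W^{\rm c}(x)^2}{n(x)}=(1+O(\eta))\calV.
\]
For $x=(i,j)$ and $x'=(k,l)$ in the support of $Q$, the matrices $e_ig_x^\top$ and $f_{x'}e_l^\top$ overlap only at $(i,l)$. By \eqref{eq:instr},
\[
|g_x(l)|\le C\pi(i,l)\sqrt{\frac{r\nu}{\rho(x)d_2}}\,s(x),\qquad |f_{x'}(i)|\le C\pi(i,l)\sqrt{\frac{r\nu}{\rho(x')d_2}}\,s(x').
\]
On the support of $Q$, both $r/(\rho d_2)$ and $r/(\rho\nu d_2)$ are $O(\eta^2)$. Hence $|g_x(l)f_{x'}(i)|/n(i,l)\le C\eta^2s(x)s(x')$, and the total cross term is $O(\delta^2\calV)$. The same two bounds control $W/n$, and we obtain
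\begin{equation}\label{eq:var}
\sum_x\frac{W(x)^2}{n(x)}=(1+O(\delta))\calV,\qquad\max_x\frac{|W(x)|}{n(x)}\le C\delta\sqrt\calV .
\end{equation}

\emph{Step 2: normal approximation.} The variable $\inp WZ$ equals $\sum_t\mathbf 1(a_t=a)\xi_tW(x_t)/n(x_t)$ plus a centered term. The variance of that term is at most $\|\hat M-M\|_{\max}^2\sum_xW(x)^2/n(x)\le C\eta^2\sigma^2\calV$. By \eqref{eq:var}, the main sum has variance $(1+O(\delta))\sigma_a^2\calV$, and the third absolute moments of its terms sum to $O(\delta\sigma^3\calV^{3/2})$.

The terms for the two arms are centered and are never both nonzero in the same round, so they are uncorrelated. Apply the Berry--Esseen theorem conditionally to any fixed linear combination of the two standardized sums. Averaging over the history and using the Cram\'er--Wold device gives the joint limit.

\emph{Step 3: efficiency.} Construct $W$ with $L,R$ in place of $\check L,\check R$. Then \eqref{eq:instr} and \eqref{eq:var} still hold, and the matrix with entries $A(x)=W(x)/n(x)$ is
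\[
A=\frac1\nu\sum_ie_ie_i^\top QR\Sigma_i^{-1}R^\top+\frac1\nu\sum_jL\Gamma_j^{-1}L^\top Qe_je_j^\top .
\]
This is a tangent direction with $\inp AQ=\calV$ and $\sum_xn(x)A(x)^2=(1+O(\delta))\calV$. Hence $\calV^{\rm eff}\ge(1-O(\delta))\calV$. \qed

\subsection{Proofs of Corollaries~\ref{cor:stud} and~\ref{cor:free}}

The number of pulls of arm $a$ in the last batch is binomial with mean at least $N/4\to\infty$. Also $\|\hat M_a-M_a\|_{\max}\le C\eta\sigma$ on $\mathcal E$, and $\EE\xi_t^4\le C\sigma^4$. Hence $\hat\sigma_a/\sigma_a\to1$ in probability.

The value of $\hat\calV$ does not depend on the choice of bases, so we may use $\check L,\check R$. By \eqref{eq:H} below, $\check R^\top\Pi_i\check R$ lies between $(1\pm C\eta)\Sigma_i$ for every row that meets the support of $Q$. The same holds for columns. Next, by Lemma~\ref{lem:pilot}(b), replacing $QR$ and $L^\top Q$ by $Q\check R$ and $\check L^\top Q$ changes $\sqrt\calV$ by at most
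\[
C\sum_x|Q(x)|\sqrt{\frac{n_*}{Nd_1\rho(x)\nu}}\le C\eta\sum_x|Q(x)|s(x)=C\delta\sqrt\calV .
\]
So $\hat\calV/\calV\to1$ in probability. Corollary~\ref{cor:stud} follows from the conditional normal approximation above and Slutsky's lemma.

In Corollary~\ref{cor:free}, $N\ge rT/d_2$ and $T|\calP|/(d_1d_2)\le2d_1$. The regret bounds follow from Theorem~\ref{thm:regret} and \eqref{eq:burn}. Furthermore, $\Sigma_i=\Gamma_j=I/2$, $\rho_a(x)=1/2$, $\eta_a(x)^2\le4/\iota\to0$ and $T_2/T\to1$. Corollary~\ref{cor:stud} therefore applies and gives the stated variance. \qed

\section{Proofs of Technical Lemmas}

Lemmas~\ref{lem:pilot} and~\ref{lem:local} rest on one identity. Suppose that $L^\top U=R^\top V=I$ and $Y=M+Z$, and that $\hat\Lambda=U^\top YV=\Lambda+U^\top ZV$ is invertible. With $f=Uu_i$ and $g=Vv_j$,
\begin{equation}\label{eq:id}
\begin{split}
\mathcal N(Y;U,V)_{ij}-M_{ij}={}&e_i^\top Zg+f^\top Ze_j-f^\top Zg\\
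&+(e_i-f)^\top ZV\hat\Lambda^{-1}U^\top Z(e_j-g).
\end{split}
\end{equation}
Indeed, $(e_i-f)^\top L=0$ and $R^\top(e_j-g)=0$. Therefore $e_i^\top YV=u_i^\top\hat\Lambda+(e_i-f)^\top ZV$ and $U^\top Ye_j=\hat\Lambda v_j+U^\top Z(e_j-g)$. Multiplying out gives \eqref{eq:id}.

\subsection{Proof of Lemma~\ref{lem:pilot}}

In this proof, $C$ does not depend on $C_0$.

\emph{Step 1: the spectral start.} By \eqref{eq:bern} with $A(x)=E_x$,
\[
\|Z\|\le C(\sigma+b)\sqrt{d_1^2d_2\iota/n_*}\le C\lambda/\sqrt{C_0r}.
\]
By Wedin's $\sin\Theta$ theorem, the matrix of top left singular vectors is within Frobenius distance $C\sqrt r\|Z\|/\lambda\le1/4$ of $LO$, for some orthogonal $O$. The rows of $LO$ lie in the ball onto which we project, so $\fro{U^\circ-LO}\le1/4$. Hence $U=U^\circ(L^\top U^\circ)^{-1}$ satisfies
\[
L^\top U=I,\qquad\|U\|\le2,\qquad\|U\|_{2,\max}\le2\mu\sqrt{r/d_1}.
\]
Define $V$ in the same way. Replacing $U^\circ,V^\circ$ by $U,V$ changes neither $\hat M$ nor the column spaces returned by a pilot.

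\emph{Step 2: one pilot.} Let $m\ge n_*$, and suppose that the previous estimate has sup-norm error at most $\beta\le\max\{b,\sigma\}$. Since $m\ge d_1\iota$, inequality \eqref{eq:bern} gives, for any fixed unit vectors $q,q'$,
\begin{equation}\label{eq:z}
\|q^\top ZV\|,\ \|U^\top Zq'\|\le z:=C(\sigma+\beta)\sqrt{\frac{rd_1d_2\iota}{m}}\le\frac\lambda4\sqrt{\frac{n_*}{md_1}} .
\end{equation}
The last inequality holds for large $C_0$. We apply \eqref{eq:z} to the standard basis vectors and to the directions of $e_i-f$ and $e_j-g$, whose norms are at most $3$. In particular, $\|U^\top ZV\|\le2\sqrt{d_1}z\le\lambda/2$. The last term of \eqref{eq:id} is then at most $Cz^2/\lambda\le Cz/\sqrt{d_1}$.

The linear part of \eqref{eq:id} is $\inp ZA$ with $A=e_ig^\top+fe_j^\top-fg^\top$. Both $\fro A^2$ and $\|A\|_{\max}$ are at most $Cr/d_2$. So \eqref{eq:bern} yields
\[
\|\hat M-M\|_{\max}\le C(\sigma+\beta)\sqrt{rd_1\iota/m}\le(\sigma+\beta)/4.
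\]
By induction, the error after the warm-up is at most $4^{-J}b+\sigma/3\le\sigma$, and it stays at most $\sigma$. We may thus take $\beta=\sigma$ in all later pilots. The columns of $\hat M$ lie in the span of $YV$, so $\hat M\in\TT$. This proves (a).

\emph{Step 3: the subspaces.} Take
\[
\check L=YV\Lambda^{-1}=L+ZV\Lambda^{-1},\qquad\check R=Y^\top U\Lambda^{-1}=R+Z^\top U\Lambda^{-1}.
\]
The first claim of (b) follows from \eqref{eq:z}. It implies that the singular values of $\check L$ and $\check R$ are at least $3/4$, which gives the second claim. Expanding $M=L\Lambda R^\top$ around $\check L$ and $\check R$ shows that $M-ZV\Lambda^{-1}U^\top Z\in\TT$. Finally, $\|ZV\Lambda^{-1}U^\top Z\|_{\max}\le z^2/\lambda\le\zeta(m)$, which proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:local}}

We use the following consequences of the definitions:
\begin{equation}\label{eq:facts}
\frac{n_*\iota}{\rho N}\le\eta^2,\quad\frac{r\iota}{\rho d_2}\le\eta^2\eps,\quad\rho T\ge\frac N2,\quad\nu\ge\frac{T}{2d_1d_2},\quad n_*\ge rd_1\iota\max\Big\{1,\frac{\sigma^2}{\ell^2}\Big\}.
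\end{equation}

\emph{Step 1: proof of \eqref{eq:instr}.} The matrix $H=\Pi_i^{1/2}R\Sigma_i^{-1/2}$ has orthonormal columns. Let $\check H=\Pi_i^{1/2}\check R\Sigma_i^{-1/2}$. Since $\Sigma_i\succeq\rho I$, Lemma~\ref{lem:pilot}(b) gives
\begin{equation}\label{eq:H}
\|\check H-H\|\le\|\check R-R\|/\sqrt\rho\le\sqrt{n_*/(\rho N)}\le\eta.
\end{equation}
Now $V_i=\Pi_i^{1/2}\check H(H^\top\check H)^{-1}\Sigma_i^{-1/2}$, which gives the first part of \eqref{eq:instr}. The second part follows because the rows of $\Pi_i^{-1/2}\check H=\check R\Sigma_i^{-1/2}$ have norm at most $C\sqrt{r/(\rho d_2)}$. The proof for $U_j$ is the same.

\emph{Step 2: concentration.} For $A\in\{v_j,I\}$ and $A'\in\{u_i,I\}$, inequalities \eqref{eq:bern} and \eqref{eq:instr} give
\begin{gather*}
\|e_i^\top ZV_iA\|\le C\sigma\sqrt{\iota/\nu}\,|A|_i,\qquad\|A'^\top U_j^\top Ze_j\|\le C\sigma\sqrt{\iota/\nu}\,|A'|^j,\\
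\|A'^\top U_j^\top ZV_iA\|\le C\sigma\sqrt{\iota/(\eps\nu)}\,|A|_i\,|A'|^j .
\end{gather*}
The right sides bound the variance term of \eqref{eq:bern}. For the third we used $n\ge\eps\nu/2$ and $\Pi_i,\Pi^j\preceq I$. The other term of \eqref{eq:bern} is smaller. Its squared ratio to the right side is at most $Crd_1\iota/(\rho T)\le C\eta^2$ in the first two cases, and at most $Cr^2\iota/(\rho^2N)\le C\eta^4$ in the third.

\emph{Step 3: the expansion.} By incoherence and \eqref{eq:facts},
\[
|v_j|_i,\ |u_i|^j\le\min\big\{\sqrt\nu\,s(x),\ C\eta\sqrt{\eps/\iota}\big\},\qquad|I|_i,\ |I|^j\le\sqrt{r/\rho}.
\]
Hence the two linear terms are $O(\sigma\sqrt\iota\,s(x))$, and $|f_x^\top Zg_x|\le C\eta\sigma s(x)$. Also
\[
\frac{\|U_j^\top ZV_i\|^2}{\lambda^2}\le\frac{C\sigma^2r^2\iota}{\ell^2\rho^2N}\le C\,\frac{n_*}{\rho N}\cdot\frac{r}{\rho d_1}\le C\eta^4,
\]
so $\|\hat\Lambda^{-1}\|\le2/\lambda$. Both $\|(e_i-f_x)^\top ZV_i\|$ and $\|U_j^\top Z(e_j-g_x)\|$ are at most $C\sigma\sqrt{r\iota/(\rho\nu)}$.

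By invariance under a change of basis, $\check M(x)=\mathcal N(Y;U_j,V_i)_{ij}$, so \eqref{eq:id} applies. Its last term is at most
\[
\frac{C\sigma^2rd_1\iota}{\ell\rho T}=C\sigma\sqrt{\frac{rd_1}{T}}\Big(\frac{\sigma^2rd_1\iota^2}{\ell^2\rho^2T}\Big)^{1/2}\le C\sigma s(x)\Big(\frac{n_*\iota}{\rho N}\Big)^{1/2}\le C\eta\sigma s(x).
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:width}}

Suppose that $S=\{x\in S_k:w_a(x)>u\}$ is nonempty, and let $p=|S|/(d_1d_2)\le p_k$. It suffices to find one $x\in S$ with
\begin{equation}\label{eq:goal}
w_a(x)\le Cr\sigma\sqrt{\frac{rd_1\iota}{\tau_kp}}=C\sqrt{\frac{G}{\tau_kp}},
\end{equation}
because $w_a(x)>u$ then gives the bound on $p$. We exhibit a feasible $W$ in \eqref{eq:width}.

Identify $\RR^S$ with the matrices supported on $S$. Let $\mathcal H_1$ and $\mathcal H_2$ consist of the restrictions to $S$ of the matrices $A\hat R^\top$ and $\hat LA'^\top$, respectively. Let $P_1,P_2$ be the orthogonal projectors onto these spaces. The projector $P_1$ is block diagonal, with one block of rank at most $r$ for each row of the grid. The same holds for $P_2$ and the columns. A block of size $q\times q$ has Frobenius norm at most $\sqrt r$, hence entrywise $\ell_1$ norm at most $q\sqrt r$. Therefore
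\begin{equation}\label{eq:proj}
\operatorname{tr}P_1,\ \operatorname{tr}P_2\le rd_1,\qquad\|P_1\|_1,\ \|P_2\|_1\le\sqrt r\,|S|.
\end{equation}
Recall that $n=\tau_k/(2d_1d_2)$ on $S$, and that $n\ge\eps\tau_k/(2d_1d_2)$ everywhere.

\emph{Case 1: $N\ge rT/d_2$, that is, $\eps\ge r/d_2$.} For $x=(i,j)\in S$, write $P_1E_x=e_ig^\top$ and $P_2E_x=fe_j^\top$. By \eqref{eq:proj} and Markov's inequality, we can choose $x$ so that
\[
\|f\|^2+\|g\|^2\le6rd_1/|S|,\qquad\|f\|_1+\|g\|_1\le6\sqrt r.
\]
The definition of the projectors gives $\hat R^\top g=\hat R^\top e_j$ and $\hat L^\top f=\hat L^\top e_i$. So the orthogonal projection of $fg^\top$ onto $\TT$ is
\[
W_0=f_0g^\top+(f-f_0)g_0^\top,\qquad\text{where }f_0=\hat L\hat L^\top e_i,\quad g_0=\hat R\hat R^\top e_j.
\]
Take $W=e_ig^\top+fe_j^\top-W_0$. It is feasible, because
\[
W-E_x=-(e_i-f)(e_j-g)^\top+(fg^\top-W_0)
\]
and both terms are orthogonal to $\TT$.

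By Lemma~\ref{lem:pilot}(b), $\|f_0\|^2\le Cr/d_1$ and $\|g_0\|^2\le Cr/d_2$. It follows that $\|f_0\|_1,\|g_0\|_1\le C\sqrt r$, and hence $\|W-E_x\|_1\le Cr$. Since $\|f-f_0\|\le\|f\|$, we also have $\fro{W_0}^2\le C(r/d_2)(\|f\|^2+\|g\|^2)$. The matrix $W+W_0$ is supported on $S$, so
\[
\sum_{x'}\frac{W(x')^2}{n(x')}\le\frac{Cd_1d_2}{\tau_k}\Big(1+\frac{r}{\eps d_2}\Big)(\|f\|^2+\|g\|^2)\le\frac{Crd_1}{\tau_kp}.
\]
Finally, $m_k\ge N_T\sqrt{p\tau_k/T}$ gives $\zeta(m_k)\le C\sigma\sqrt{rd_1\iota/(\tau_kp)}$. This proves \eqref{eq:goal}.

\emph{Case 2: $N\ge N_T$.} We use Lemma 1 of \citet{Cohen}. It states that, for any matrix $\Phi$ with $q$ columns and any $\vartheta>0$, there is a diagonal $\Omega$ with entries in $[0,1]$, at most $q/\vartheta$ of them different from one, such that the orthogonal projector onto the column space of $\Omega\Phi$ has all diagonal entries at most $\vartheta$.

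Apply this to a matrix with at most $rd_1$ columns spanning $\mathcal H_2$, with $\vartheta=2rd_1/|S|$. At least half of the diagonal entries of $\Omega$ equal one. Redefine $P_1,P_2$ as the projectors onto $\Omega\mathcal H_1$ and $\Omega\mathcal H_2$, and let $P$ project onto their sum. The block structure and \eqref{eq:proj} are unchanged. Two requests in the same row and the same column coincide, so
\[
\operatorname{tr}(P_1P_2)=\sum_xP_1(x,x)P_2(x,x)\le\vartheta\operatorname{tr}P_1 .
\]
In fact $\mathcal H_2$ is spanned by $rd_2$ vectors, so we may and do take $\vartheta=2rd_2/|S|$, with the same conclusions. Then $\operatorname{tr}(P_1P_2)\le2r^2/p$. Since $PP_1=P_1$, $PP_2=P_2$ and $\operatorname{tr}P\le\operatorname{tr}P_1+\operatorname{tr}P_2$,
\[
\fro{P-P_1-P_2}^2=\operatorname{tr}P-\operatorname{tr}P_1-\operatorname{tr}P_2+2\operatorname{tr}(P_1P_2)\le4r^2/p.
\]
Hence $\|P\|_1\le|S|(2\sqrt r+2r/\sqrt p)\le4r|S|/\sqrt p$, and $\operatorname{tr}P\le2rd_1$. By Markov's inequality, some $x$ with $\Omega(x,x)=1$ satisfies
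\[
\|PE_x\|_1\le20r/\sqrt p,\qquad\fro{PE_x}^2\le10rd_1/|S|.
\]

Take $W=\Omega PE_x$. For $A\in\TT$, the vector $\Omega A|_S$ lies in the range of $P$, so $\inp WA=\inp{E_x}{\Omega A|_S}=A(x)$. Thus $W$ is feasible. It satisfies $\sum_{x'}W(x')^2/n(x')\le Crd_1/(\tau_kp)$ and $\|W-E_x\|_1\le Cr/\sqrt p$. In this case $m_k\ge N_T\sqrt{\tau_k/T}$, so $\zeta(m_k)\le C\sigma\sqrt{rd_1\iota/\tau_k}$. Again \eqref{eq:goal} follows. \qed

\end{document}
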